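# Approximating the efficient frontier for uncapacitated semi-desirable facilities on planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model of Carrizosa and Conde for locating $p$ semi-desirable facilities, each with its own environmental utility, when $p$ is part of the input. Suppose that the network is planar, that capacities are not binding, and that each utility can be maximized efficiently on a segment. For fixed $\varepsilon>0$, a randomized polynomial-time algorithm then approximates the whole efficient frontier within a factor $1+\varepsilon$ in transportation cost and $1-1/e-\varepsilon$ in utility. Unless NP = RP, no larger constant can replace $1-1/e$ for all $\varepsilon$, even on a path. The algorithm comes from a more general result on maximizing a monotone submodular function under a budget on the $p$-median cost, in networks excluding a fixed minor. Consequences for the fractional model are also derived.

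*Keywords:* Location; Semi-desirable facilities; Approximation algorithms; Submodular functions; Fractional programming

## 1. The model

A semi-desirable facility should be close to its users and far from the people it harms. Carrizosa and Conde [3] proposed a model for several such facilities, in which transport follows a network while the harm spreads through the plane.

Facilities $F_k$, $k\in K=\{1,\dots,p\}$, are located at points $x^k$ of a connected network $G=(N,E)$ with straight edges, positive rational edge lengths and metric $d_G$. The users form a set $A\subseteq N$, with $|A|>p$ and demands $\omega_a>0$. Except in Remark 6.1, we assume that the capacities $c_k$ of [3] are not binding, that is, $c_k\ge\sum_a\omega_a$. The transportation cost of $x=(x^1,\dots,x^p)$ is then

$$\mathrm{TC}(x)=\sum_{a\in A}\omega_a\min_{k\in K}d_G(a,x^k).\tag{1}$$

A finite set $R\subset\mathbb R^2$ of repelling points, with weights $u_r$ and gauges $\|\cdot\|_r$, defines the environmental utility

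$$\mathrm{EU}(x)=\sum_{k\in K}q_k(x^k),\qquad q_k(v)=\sum_{r\in R}u_r\Phi_k(\|r-v\|_r).\tag{2}$$

Each $\Phi_k$ is non-negative, non-decreasing and upper semi-continuous. An example is a *coverage function*, which is zero below a threshold and equals a fixed reward from the threshold on. We assume that $q_k$ can be maximized on any segment in polynomial time. For piecewise linear $\Phi_k$ it suffices to inspect the endpoints and the dominating points of [3].

Given a function AF, non-increasing in its first argument and non-decreasing in its second, the problem is

$$\max_x\ \mathrm{AF}(\mathrm{TC}(x),\mathrm{EU}(x)).\tag{3}$$

The fractional model is the case $\mathrm{AF}=\mathrm{EU}/\mathrm{TC}$. For quasiconvex AF, finite dominating sets reduce (3) to an integer program [3]. That paper ends by suggesting that many facilities, or other functions AF, may call for metaheuristics. We ask what can be guaranteed in those cases.

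For one facility, efficient sets of related models can be computed exactly [23,26]. For arbitrary $p$ and no environmental criterion, planar networks admit approximation schemes for the $p$-median problem [7] and for location with opening costs [9]; general metrics do not [16]. When the sites are subject to a matroid constraint, a constant factor in cost is attainable [20]. On the utility side, the factor $1-1/e$ is known for monotone submodular functions under a cardinality constraint [25], a matroid constraint [2], and a fixed number of linear constraints [5,24]. A bound on TC is of none of these kinds.

We show that the factors $1+\varepsilon$ and $1-1/e-\varepsilon$ can be attained together, and that $1-1/e$ is the exact threshold for the model (1)–(2). To our knowledge, neither statement was known, even for trees.

Section 2 states the main result and reduces it to a discrete problem. That problem is transferred to networks of bounded treewidth in Section 3, and solved there in Section 4. The matching lower bound is proved in Section 5, and the fractional model is discussed in Section 6.

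## 2. The general case – main result

Write $\alpha=1-1/e$. We only require $G$ to have no $K_h$ minor, for a fixed $h\ge5$. Planar networks satisfy this with $h=5$. The frontier is approximated in the sense of [27].

**Theorem 2.1.** *Fix $h$ and $\varepsilon>0$. Under the assumptions of Section 1, if $G$ has no $K_h$ minor, a randomized polynomial-time algorithm returns a list of solutions which, with high probability, contains for every solution $x$ a solution $x'$ with*

$$\mathrm{TC}(x')\le(1+\varepsilon)\,\mathrm{TC}(x),\qquad \mathrm{EU}(x')\ge(\alpha-\varepsilon)\,\mathrm{EU}(x).\tag{4}$$

Thus, if $x^*$ solves (3), the best member of the list has value at least $\mathrm{AF}((1+\varepsilon)\mathrm{TC}(x^*),(\alpha-\varepsilon)\mathrm{EU}(x^*))$. Quasiconvexity is not needed.

We prove a more general statement. Let $\Omega$ be a finite set of *sites*, each placed at a node; several may share a node. For $S\subseteq\Omega$ put $\mathrm{TC}(S)=\sum_a\omega_a d_G(a,S)$. Let $f$ be a monotone submodular function on $\Omega$ with $f(\emptyset)=0$, given by a value oracle.

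**Theorem 2.2.** *Fix $h$ and $\varepsilon>0$, and let $G$ have no $K_h$ minor. Given $p$ and $B>0$, suppose that $X^*$ maximizes $f(X)$ subject to $|X|\le p$ and $\mathrm{TC}(X)\le B$. A randomized polynomial-time algorithm finds, with high probability, a set $S$ with*

$$|S|\le p,\qquad \mathrm{TC}(S)\le(1+\varepsilon)B,\qquad f(S)\ge(\alpha-\varepsilon)f(X^*).$$

Throughout, $\eta$ is a sufficiently small constant depending on $\varepsilon$, with $1/\eta$ an integer. Constants in $O(\cdot)$ are absolute.

**Proof of Theorem 2.1 from Theorem 2.2.** Since $|A|>p$, every solution costs at least $B_0$, defined as half the shortest edge length times the smallest demand. Put $t_0=\eta B_0/\sum_a\omega_a$. Cut each edge at its midpoint, and each half at the distances $t_0(1+\eta)^j$, $j\ge0$, from its node. This gives polynomially many closed segments. If $v,v'$ lie in the same segment, then $d_G(a,v')\le(1+\eta)d_G(a,v)+t_0$ for every user $a$. Hence moving facilities within their segments multiplies TC by at most $1+2\eta$.

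For each segment $I$ and each $k$, create a site $(I,k)$ at an endpoint of $I$. The function

$$f(S)=\sum_{k\in K}\max\{q_k(v):\ v\in I,\ (I,k)\in S\},\qquad \max\emptyset=0,$$

is monotone and submodular. A solution $x$ gives $p$ sites of value at least $\mathrm{EU}(x)$ and cost at most $(1+2\eta)\mathrm{TC}(x)$.

Conversely, let $|S|\le p$. For each $k$ occurring in $S$, place $F_k$ at a point attaining the maximum above. Enough facilities remain to occupy the other sites of $S$. The resulting solution has utility at least $f(S)$ and cost at most $(1+2\eta)\mathrm{TC}(S)$. It now suffices to apply Theorem 2.2 to the polynomially many relevant budgets $B_0(1+\eta)^j$. □

In proving Theorem 2.2 we may assume $|X^*|=p\ge2$. A constant probability of success is enough, since we can repeat and keep the best set satisfying the first two inequalities. We may likewise guess any quantity with polynomially many possible values.

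We use one consequence of submodularity repeatedly. Order a set $X$, and let $\delta_v$ be the marginal value of $v$ over its predecessors. Then

$$f(X')\ge f(X)-\sum_{v\in X\setminus X'}\delta_v\qquad(X'\subseteq X).\tag{5}$$

So deleting each element with probability at most $\theta$, with any correlations, loses at most $\theta f(X)$ in expectation.

## 3. Reduction to bounded treewidth

Embeddings into networks of small treewidth were developed in [8,14,21]. Preserving distances in expectation requires logarithmic treewidth (see [21]), which is too large for Section 4. We ask only that each distance be preserved with probability close to one.

Two known facts about $K_h$-minor-free networks are needed. In both, the sampling takes polynomial time.

**(F1)** [12,19] There is $\beta=\beta(h)$ such that, for every $\Delta>0$, one can sample a partition of the nodes into connected parts of $d_G$-diameter at most $\Delta$, cutting an edge of length $t$ with probability at most $\beta t/\Delta$.

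**(F2)** For every $\theta>0$ there is $\tau=\tau(h,\theta)$ such that one can delete a random set, containing each node with probability at most $\theta$, and leave a graph of treedepth at most $\tau$. This means that the remaining nodes carry a rooted forest of height at most $\tau$ in which adjacent nodes of the graph are ancestor and descendant.

For (F2), the nodes split into $\lceil2/\theta\rceil$ classes, the removal of any of which leaves bounded treewidth [10]. Remove a random class. For bounded treewidth the required distribution exists by [11, Theorem 28]. It can be computed by linear programming [15], because dynamic programming finds a deletion set of minimum weight.

**Proposition 3.1.** *If $G$ has no $K_h$ minor, one can sample in polynomial time a network $H$ containing $N$, of treewidth bounded in terms of $h$ and $\eta$, such that $d_H\ge d_G$ on $N$ and*

$$\Pr[d_H(u,v)>(1+\eta)d_G(u,v)]\le\eta\qquad(u,v\in N).$$

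**Proof.** Let $\lambda=\lceil\max\{12,6\beta\}/\eta\rceil$ and $j=6/\eta$. Put $\Delta_i=\lambda^{ij+j_0}$, with $j_0$ uniform in $\{0,\dots,j-1\}$. The levels $i$ run from one with $\Delta_i$ below the shortest edge length to one with $\Delta_i$ above the diameter. Every edge introduced below joins copies of two nodes and has their $d_G$-distance as its length. This ensures $d_H\ge d_G$.

*One level.* Sample a partition by (F1) with diameter $\Delta_{i-1}$, contract its parts, and apply (F2) with $\theta=\eta/(3+3\beta\lambda^j)$. Choose a representative in each part. Form $H_i$ on $N$ by joining each node to its representative, and the representative of each surviving part to those of its ancestors. Its treewidth is at most $\tau+1$.

A shortest path of length at most $\Delta_i$ meets at most $1+\beta\lambda^j$ parts in expectation. With probability at least $1-\eta/3$ they all survive. One of them is then an ancestor of the others, so the ends of the path satisfy $d_{H_i}\le d_G+6\Delta_{i-1}$.

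*All levels.* Independently, sample partitions of diameter $\Delta_i$, taking the trivial one at the top level. The level-$i$ *clusters* are the parts of the common refinement of the partitions at levels $i$ and above. Choose a root node in each cluster.

Represent each bottom cluster by its only node. Give every other level-$i$ cluster its own copy of $H_i$, with its root joined to all nodes of the copy. Join the root of each cluster, in its own copy, to the same node in its parent's copy. These last edges are bridges, so the resulting network $H$ has treewidth at most $\tau+2$. In $H$, each node is within $2\Delta_i$ of the root of its level-$i$ cluster.

Let $d=d_G(u,v)>0$. Except with probability $2/j=\eta/3$, some $i$ satisfies $\lambda\Delta_{i-1}\le d\le\Delta_i/\lambda$. Then, except with probability $2\beta/\lambda\le\eta/3$, the nodes $u,v$ share a level-$i$ cluster. Apply the one-level bound to the roots of their level-$(i-1)$ clusters. Except with a further probability $\eta/3$, it gives $d_H(u,v)\le d+12\Delta_{i-1}\le(1+\eta)d$. □

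Call a pair *stretched* if $d_H>(1+\eta)d_G$ for it. We handle such pairs by the exchange argument that Cohen-Addad, Feldmann and Saulpic [6] used for doubling metrics.

**Proposition 3.2.** *It suffices to prove Theorem 2.2 for networks of bounded treewidth with non-negative edge lengths.*

**Proof.** Write $d=d_G$. The 6-approximation of [17] gives $p$ sites $L$ with $\mathrm{TC}(L)\le6B$. Let $\ell(a)$ be the site of $L$ nearest to $a$. Sample $H$, and move $a$ to $\ell(a)$ if this pair is stretched. For any set of sites, the cost in $G$ is at most the cost of the moves plus the new cost in $H$.

For $v\in X^*$ let $\pi(v)$ be the nearest site of $L$. For $\ell\in\pi(X^*)$ let $\psi(\ell)$ be the nearest member of $\pi^{-1}(\ell)$. Extend $\psi$ to a bijection $L\to X^*$.

Given $\ell\in L$, put $\ell'=\pi(v)$, where $v\in X^*$ is nearest to $\ell$. Both $\ell'$ and $\psi(\ell')$ are within $3d(\ell,X^*)$ of $\ell$. If $(\ell,\ell')$ or $(\ell,\psi(\ell'))$ is stretched, replace $\psi(\ell)$ by $\ell$. Making all these replacements at once turns $X^*$ into a set $X'$ with $|X'|\le p$. It always contains $\ell'$ or $\psi(\ell')$, so $d_H(\ell,X')\le6d(\ell,X^*)$ for every $\ell$.

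Counting its move, each user therefore travels at most $8d(a,L)+6d(a,X^*)$ to $X'$. With probability at least $1-4\eta$ it is not moved and travels at most $(1+\eta)d(a,X^*)$. The users for which this fails thus have expected total cost $O(\eta)B$. Also, each site of $X^*$ is removed with probability at most $2\eta$.

By (5) and Markov's inequality, with probability at least $1/2$ the moves cost $O(\eta)B$, the set $X'$ costs $(1+O(\eta))B$ in $H$, and $f(X')\ge(1-O(\eta))f(X^*)$. Now solve the problem in $H$ with this larger budget. □

## 4. The bounded treewidth case

Let the network have treewidth at most $w$ and metric $d$. Dynamic programming can optimize additive objectives here, and so can produce good distributions over solutions. For a submodular objective this is not enough, since the choices within one solution may be strongly correlated. We shall cut solutions into small pieces and resample the pieces independently. A few spare facilities will pay for the cuts.

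### 4.1. Spare facilities

Compute a new set $L$ of $p$ sites, called *centers*, with $\mathrm{TC}(L)\le6B$. Users and sites are both called *points*. For a center $\ell$ put $\rho_\ell=d(\ell,L\setminus\{\ell\})$.

- Its *ball* consists of the points at distance less than $\rho_\ell/2$. Balls are disjoint.
- Its *core* consists of the users at distance less than $\rho_\ell/5$.
- A site is *near* $\ell$ if it is at distance less than $\eta\rho_\ell$.

If $v$ is near $\ell$ and the user $a$ is outside the core of $\ell$, then

$$|d(a,v)-d(a,\ell)|\le5\eta\,d(a,\ell).\tag{6}$$

A set $X$ *settles* $\ell$ if it has exactly one site in the ball of $\ell$, and this site is near $\ell$. We call that site the *lead* of $\ell$. It is the nearest site of $X$ for every user in the core.

The next result is a variant of the deletion argument of [7].

**Proposition 4.1.** *There are $s\ge0$ and $X\subseteq X^*$ with $|X|=p-s$, $\mathrm{TC}(X)\le(1+O(\eta))B$ and $f(X)\ge(1-O(\eta))f(X^*)$, such that at most $m=7(s+1)/\eta^2$ centers are unsettled by $X$. At most $m$ sites of $X$ are not leads.*

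**Proof.** Suppose that $X^*$ leaves $m_0$ centers unsettled. An unsettled center with a near site of $X^*$ has at least two sites in its ball. Since $|X^*|=|L|$, at least $m_0/2$ centers have no near site of $X^*$.

Join each center to a nearest other center. This graph is 3-colorable, so $m_0/6$ or more of the centers without a near site form an independent set $L_0$. Let $W_\ell$ be the demand that $\ell$ serves in $L$. Deleting $L_0$ raises the cost by at most

$$\sum_{\ell\in L_0}W_\ell\rho_\ell\le\eta^{-1}\sum_{\ell\in L}W_\ell\,d(\ell,X^*)\le7B/\eta.$$

Assign each site of $X^*$ to its nearest center in $L_1=L\setminus L_0$. For each center that receives a site, keep the nearest one received. The kept set $X_1$ satisfies $d(a,X_1)\le3d(a,X^*)+2d(a,L_1)$. Hence $\mathrm{TC}(X_1)=O(B/\eta)$, while $|X^*\setminus X_1|\ge m_0/6$.

Delete $s=\lfloor\eta^2m_0/6\rfloor$ random sites of $X^*\setminus X_1$. Each is deleted with probability at most $\eta^2$. In expectation, the cost rises by at most $\eta^2\mathrm{TC}(X_1)$ and the value falls by at most $\eta^2f(X^*)$. Some outcome $X$ is within three times both bounds.

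At most $m_0+s\le m$ centers are now unsettled. Since $|X|\le p$, the non-leads are no more numerous. □

Fix this $X$, let $D^*$ be its set of unsettled centers, and guess $s$. Enlarge $B$ by a factor $1+O(\eta)$ so that $\mathrm{TC}(X)\le B$. Put

$$b=3(w+1),\qquad M=b/\eta^9,\qquad \kappa=\lfloor\eta^5s/b\rfloor.$$

*The case $s<M/\eta^4$.* Here $m$ is bounded by a constant, so we can guess $D^*$ and the set $Y$ of non-leads. It remains to choose a near site $v_\ell$ for each $\ell\notin D^*$. Charge the users in the core of such an $\ell$ their distance to $v_\ell$. Charge all other users their distance to $Y\cup(L\setminus D^*)$. By (6), the leads of $X$ give a total weighted charge at most $B/(1-5\eta)$, and the true cost of any choice is at most $1+5\eta$ times its charge.

For each center, subtract the cost of its cheapest option from all its options, and use the cheapest option by default. We are then maximizing a monotone submodular function under a partition matroid and one knapsack constraint. This has an $(\alpha-\eta)$-approximation [5], which finishes the case.

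From now on $s\ge M/\eta^4$. Guess the first $M/\eta^3$ sites $X_0$ of $X$ in greedy order; if $X$ has fewer, guess all of it. Note that $|X_0|\le\eta s$. Since $f(X_0)\le f(X)\le pf(X_0)$, we can also guess $Q$ with $Q\le f(X)\le(1+\eta)Q$.

Let $\Omega_0$ be the set of sites whose marginal value over $X_0$ is at most $2\eta^3Q/M$. By the greedy choice, $X\subseteq\Omega_0$. Define

$$g(S)=\min\{Q,\ f(X_0\cup(S\cap\Omega_0))\}.$$

This function is monotone and submodular, $g(X)=Q$, and one site changes it by at most $2\eta^3Q/M$.

### 4.2. Regions and plans

Take a rooted tree decomposition of width $w$ in which every vertex has at most two children. Duplicating bags if necessary, attach each point to its own tree vertex, whose bag contains the location of the point.

A *region* is the subtree rooted at some vertex, its *top*, with at most two disjoint proper subtrees removed. We identify it with its points when convenient. There are polynomially many regions. A *tiling* is a partition of the tree into regions.

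The *portals* of a region $U$ are the at most $b$ nodes in the bags of its top and of the roots of the removed subtrees. Every path from a point in $U$ to a point outside $U$ meets a portal. Let $Z(U)$ consist of a nearest site to each portal. Then

$$d(a,Z(U))\le d(a,v)\quad\text{if $U$ contains exactly one of the user $a$ and the site $v$.}\tag{7}$$

Say that $U$ *splits* a ball if it contains some but not all of its points. In that case a portal is at distance less than $\rho_\ell/2$ from the center $\ell$. Hence a region splits at most $b$ balls.

**Proposition 4.2.** *Give the tree vertices non-negative weights of total $W$, and let $\theta>0$. One can find a tiling with at most $2W/\theta+1$ regions, in each of which the vertices other than the top weigh less than $2\theta$ in total.*

**Proof.** Working upwards, select a vertex and remove its remaining subtree whenever that subtree weighs at least $\theta$. At most $W/\theta$ vertices are selected, and the parts obtained satisfy the weight bound. Select also the root and all lowest common ancestors of selected vertices. Assign each vertex to its nearest selected ancestor, possibly itself.

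This refines the parts. Each child subtree of a selected vertex contains at most one maximal selected vertex, so the new parts are regions. □

For $J\subseteq L$, a *$J$-plan* consists of the following.

1. A tiling with at most $\kappa$ regions.
2. For each region $U$, a set $D_U$ of *closed* centers with $J\cap U\subseteq D_U\subseteq L\cap U$, and a set $Y_U\subseteq\Omega\cap U$. Each has at most $M$ elements, and their unions $D$ and $Y$ satisfy $|Y|\le|D|-s/2$.
3. A near site $v_\ell$ for every *plain* center. A center is plain if it is not closed and its ball is non-empty and lies in one region.

The *charge* of a user $a\in U$ is $d(a,v_\ell)$ if $a$ is in the core of a plain center $\ell$. Otherwise it is the distance from $a$ to the union of $Y_U$, the plain centers in $U$, and all sites outside $U$. We impose one more condition.

4. The weighted charges, each rounded down to a multiple of $\eta B/|A|$, sum to at most $B/(1-5\eta)$.

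The unrounded sum is thus at most $(1+O(\eta))B$. The *blocks* of a plan are the sets $Y_U$ and the singletons $\{v_\ell\}$. There are at most $2p$ of them.

**Proposition 4.3.** (a) *If $|J|\le(m+1)/\eta$, there is a $J$-plan with $D=D^*\cup J$ whose blocks partition $X$.*

(b) *Given values for all possible blocks and prices for the centers, a $J$-plan maximizing the value of its blocks minus the price of its closed centers can be found in polynomial time.*

**Proof.** (a) Mark the centers in $D^*\cup J$, the non-leads of $X$, and the leads of centers in $J$. There are $O(s/\eta^3)$ marked points. Proposition 4.2 with $\theta=M/4$ gives $O(\eta^6s/b)+1\le\kappa$ regions, each with at most $M/2+1$ marked points.

Put $D=D^*\cup J$. Every plain center $\ell$ is settled; let $v_\ell$ be its lead. Let $Y$ be the rest of $X$. An unmarked site of $Y\cap U$ is the lead in a ball split by $U$, so $|Y\cap U|\le M/2+1+b\le M$. At least $p-|D|-b\kappa$ centers are plain, so $|Y|\le|D|-s+b\kappa\le|D|-s/2$.

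A user in the core of a plain center is charged $d(a,X)$. For any other user $a\in U$, the nearest site of $X$ is outside $U$, or in $Y_U$, or the lead of a plain center in $U$. By (6), its charge is at most $d(a,X)/(1-5\eta)$.

(b) There are polynomially many triples $(U,D_U,Y_U)$. Each determines the plain centers in $U$. The choice of $v_\ell$ affects only its own block and the charges in its own core. A knapsack recursion therefore gives the best value in $U$ for every rounded total charge.

A tiling of a subtree consists of one region and tilings of at most two smaller subtrees. We combine these by dynamic programming, recording the number of regions, $|Y|-|D|$, and the rounded charge. □

### 4.3. A distribution over plans

Consider a list of plans $\sigma$, possibly with repetitions, with weights $\mu_\sigma$. Its *independent sample* $I$ is the union of blocks obtained by taking each block of each plan $\sigma$ independently with probability $\mu_\sigma$.

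We need every center either to be closed in all plans or to be closed rarely. To arrange this we place the continuous greedy method [2] inside a round-or-cut loop, a device used for location problems in, e.g., [22].

**Proposition 4.4.** *In polynomial time and with high probability, one can find a set $J$ and a distribution $\mu$ on $J$-plans such that*

$$\Pr_\mu[\ell\in D]\le\eta\quad(\ell\notin J),\qquad \mathbb E_\mu|D|=O(s/\eta^3),\qquad \mathbb E\,g(I)\ge(\alpha-O(\eta))Q.$$

**Proof.** Take $y\in\mathbb R_+^L$ with $\sum y_\ell\le m+1$, and put $J=\{\ell:y_\ell>\eta\}$. Then $|J|\le(m+1)/\eta$. Starting from the empty list, attempt $T=2p/\eta$ rounds.

In each round, draw polynomially many copies of the current independent sample $I$. Let $\hat g(C)$ be the average of $g(I\cup C)$ over these copies. With high probability, it is within $\eta Q/p$ of its expectation for all $|C|\le M$. Give a block $C$ the value $\hat g(C)-\hat g(\emptyset)$, and seek a distribution on $J$-plans with

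$$\Pr[\ell\in D]\le y_\ell\quad(\ell\notin J),\qquad \mathbb E[\text{total block value}]\ge Q-\hat g(\emptyset).\tag{8}$$

By Proposition 4.3(b) and the equivalence of optimization and separation [15], we obtain one of two outcomes in polynomial time. The first is such a distribution, with polynomial support. The second is a linear inequality violated by $y$ and satisfied by every $y'$ for which (8) is feasible, with $J$ and $\hat g$ held fixed.

In the first case, append these plans to the list, with their probabilities divided by $T$. The new blocks have total weight at most $\eta$. So a new block of weight $\mu_\sigma$ is the only new block sampled with probability at least $(1-\eta)\mu_\sigma$. Hence $\mathbb E\,g(I)$ rises by at least

$$\frac{1-\eta}{T}\bigl(Q-\mathbb E\,g(I)-5\eta Q\bigr).$$

If all $T$ rounds succeed, the weights sum to one and $\mathbb E\,g(I)\ge(\alpha-O(\eta))Q$. The other two assertions follow from (8) and the bound on $|J|$.

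In the second case, consider the plan of Proposition 4.3(a). By submodularity, its value is at least $\hat g(X)-\hat g(\emptyset)=Q-\hat g(\emptyset)$. The inequality found is therefore valid on the simplex

$$\Bigl\{y':\ y'\ge\mathbf 1_{D^*},\ \sum y'_\ell\le|D^*|+1\Bigr\}.$$

This simplex does not depend on $y$, lies in the allowed range of $y$, and has volume $1/p!$. Let the ellipsoid method choose $y$, and restart the list after every cut. Only polynomially many cuts can occur before all $T$ rounds succeed. □

### 4.4. Rounding

Give each tree vertex, as its weight, the probability under $\mu$ that it is a top. Apply Proposition 4.2 with $\theta=\eta^4/2$, and call the resulting regions *cells*. There are at most $4\kappa/\eta^4+1$ of them.

A *piece* $P$ of a plan $\sigma$ is a non-empty intersection $U\cap\Gamma$ of a region of $\sigma$ with a cell. Pieces of different plans are regarded as different. Let $Y_P$ and $D_P$ be the parts of $Y_U$ and $D_U$ in $P$. The piece is *whole* if $\Gamma\subseteq U$, and a *fragment* otherwise.

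If $j\ge1$ non-top vertices of $\Gamma$ are tops of $\sigma$, then $\sigma$ has $j+1$ fragments in $\Gamma$. If there are none, it has one whole piece. Consequently, each plan has at most $2\kappa$ fragments, and the plans with fragments in a given cell have total weight less than $\eta^4$.

Make the following choices independently.

- In each cell, *activate* one whole piece, with probability proportional to the weight of its plan.
- Activate each fragment of each plan $\sigma$ with probability $\mu_\sigma$.
- For each center $\ell$, draw a plan from $\mu$ conditioned on $\ell$ being plain, and let $\bar v_\ell$ be its site $v_\ell$. If $\ell$ is never plain, put $\bar v_\ell=\ell$.

A piece of $\sigma$ is active with probability between $\mu_\sigma$ and $(1+2\eta^4)\mu_\sigma$.

Fix an order of the fragments. The *owner* of a point is the first active fragment containing it or, if there is none, the active whole piece of its cell. The *barriers* are the cells and the regions $U$ from which the active fragments were cut. Two points with different owners are separated by a barrier: either their cells differ, or an active fragment contains exactly one of them.

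A center $\ell$ is *dropped* if $\ell\in D_P$ for its owner $P$ and no barrier splits its ball. The output is

$$S=X_0\ \cup\bigcup_{P\text{ active}}Y_P\ \cup\ \{\bar v_\ell:\ \ell\text{ not dropped}\}\ \cup\bigcup_{U\text{ barrier}}Z(U).$$

**Proposition 4.5.** *With probability at least $\eta^{1/3}/2$,*

$$|S|\le p,\qquad \mathrm{TC}(S)\le(1+\eta^{1/3})B,\qquad f(S)\ge(\alpha-O(\sqrt\eta))Q.$$

**Proof.** *Cost.* Let the owner $P$ of a user $a$ come from the region $U$ of a plan $\sigma$.

Suppose first that $a$ is in the core of a center $\ell$ that is plain in $\sigma$. Either a barrier splits the ball of $\ell$, or $P$ also owns $\ell$. In both cases $\ell$ is not dropped, so $d(a,S)\le d(a,\bar v_\ell)$. The site $\bar v_\ell$ is independent of the owners, and

$$\sum_{\sigma:\ \ell\text{ plain}}\mu_\sigma\,\mathbb E\,d(a,\bar v_\ell)=\sum_{\sigma:\ \ell\text{ plain}}\mu_\sigma\cdot(\text{charge of $a$ in }\sigma).$$

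Otherwise, let $v$ be the site that defines the charge of $a$. If a barrier separates $a$ from $v$, then $d(a,S)\le d(a,v)$ by (7). If not, $P$ owns $v$, so $v\in U$. Then either $v\in Y_P\subseteq S$, or $v$ is a plain center of $\sigma$ and is not dropped. In the latter case (6) gives $d(a,S)\le(1+5\eta)d(a,v)$.

Each plan has exactly one piece containing $a$. Summing over plans and users gives $\mathbb E\,\mathrm{TC}(S)\le(1+O(\eta))B$.

*Cardinality.* Let $n_1$ be the number of barriers. Then $b\,\mathbb En_1\le b(4\kappa/\eta^4+1+2\kappa)=O(\eta s)$.

Let $n_2$ count the pairs $(P,\ell)$ such that $P$ is active, $\ell\in D_P$, and an active fragment other than $P$ contains $\ell$. By independence, $\mathbb En_2\le2\eta^4\,\mathbb E_\mu|D|=O(\eta s)$.

In every other pair with $P$ active and $\ell\in D_P$, the piece $P$ owns $\ell$. So at least $\sum_{P\text{ active}}|D_P|-n_2-bn_1$ centers are dropped, and

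$$|S|\le p+|X_0|+2bn_1+n_2+\Xi,\qquad \Xi=\sum_{P\text{ active}}(|Y_P|-|D_P|).$$

Every plan has $|Y|\le|D|-s/2$, whence $\mathbb E\,\Xi\le-s/2+O(\eta s)$. Moreover, $\Xi$ is a sum of independent terms, one for each cell and one for each fragment, each at most $M$ in absolute value. Thus

$$\operatorname{Var}\Xi\le4M\,\mathbb E_\mu|D|=O(Ms/\eta^3)=O(\eta s^2).$$

The inequalities of Markov and Chebyshev give $\Pr[|S|>p]=O(\eta)$.

*Value.* Let $S^+$ consist of the sets $Y_P$ of the active pieces and the sites $\bar v_\ell$ of the centers that are plain in some plan. We pass from $I$ to $S^+$ by two operations. Conditionally on all other choices, neither lowers the expectation of $g$.

First, split each block $Y_U$ along the cells, and sample its parts independently with the original probability. The expectation does not fall, by (5).

Second, consider sets $C_i$ sampled independently with probabilities $\mu_i$. Their expected joint marginal value is at most the $\mu$-weighted sum of their individual marginal values. So the expectation does not fall if instead we choose exactly one of them, taking $C_i$ with probability at least $\mu_i$. Do this for the whole pieces of each cell and for the blocks $\{v_\ell\}$ of each center. It follows that $\mathbb E\,g(S^+)\ge\mathbb E\,g(I)$.

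The set $S^+$ is a union of independent random sets of size at most $M$. Omitting one lowers $g$ by at most $2\eta^3Q$, and by submodularity these decrements sum to at most $Q$. The Efron–Stein inequality [1] bounds the variance by the expected sum of their squares, hence by $2\eta^3Q^2$. Therefore $g(S^+)\ge(\alpha-O(\eta))Q$ except with probability $2\eta$.

Finally, a center that is plain in some plan is not in $J$. It is therefore dropped with probability at most $2\eta$, independently of all the sites $\bar v_\ell$. Apply (5) to $S^+$, with these sites ordered first. The expected loss from dropping is at most $2\eta Q$, so the loss exceeds $\sqrt\eta\,Q$ with probability at most $2\sqrt\eta$. Also $f(S)\ge g(S)$, because $X_0\subseteq S$.

Applying Markov's inequality to the cost, all three assertions hold with probability at least

$$1-\frac{1+O(\eta)}{1+\eta^{1/3}}-O(\sqrt\eta)\ge\eta^{1/3}/2.\qquad\square$$

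Since $Q\ge(1-O(\eta))f(X^*)$, this completes the proof of Theorems 2.2 and 2.1.

## 5. The constant $1-1/e$

For arbitrary submodular functions, the optimality of $\alpha$ follows from [13]. The utility (2), however, is a sum of single-facility terms and is easy to maximize on its own. The hardness must come from its interaction with TC.

**Theorem 5.1.** *For every $\delta>0$ there is $\varepsilon>0$ such that, given an instance of (1)–(2) and numbers $B,Q$, it is NP-hard to distinguish between the following cases:*

(a) *some solution has $\mathrm{TC}\le B$ and $\mathrm{EU}\ge Q$;*

(b) *every solution with $\mathrm{TC}\le(1+\varepsilon)B$ has $\mathrm{EU}\le(\alpha+\delta)Q$.*

*This holds when $G$ is a path with Euclidean edge lengths, all gauges are Euclidean and all $\Phi_k$ are coverage functions, with data encoded in binary.*

Hence, unless NP = RP, Theorem 2.1 is false for every constant larger than $\alpha$.

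**Proof.** We use Feige's theorem [13] in the form stated in [18, Section 2]. There are constants $n,t$, depending on $\delta$, for which the following is NP-hard. Given $m$ groups, each of $t$ subsets of size $n$ of a set $K$ with $|K|=mn$, distinguish between:

(i) one set from each group can be chosen so as to partition $K$;

(ii) any $m$ sets cover at most $(\alpha+\delta/3)|K|$ elements.

We take one facility for each element, so $p=mn$. We may assume $p\ge3/\delta$.

*The path.* We describe it as a line with nodes at the integers. Put $z=tn$ and $\Delta=4nz$. Each group has a gadget with $n$ *zones*. In local coordinates, zone $i$ is $2i\Delta+\{0,\dots,z\}$. The demands, added together where they coincide, are:

- a large integer constant $\Lambda$ at both ends of every zone;
- for each $i<n$, demand 1 at every node of zones $i$ and $i+1$, and demand 2 at every node of $(2i+1)\Delta+\{0,\dots,z\}$;
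- demand $z+1$ at the left end of zone 1 and at the right end of zone $n$.

The gadgets lie in disjoint intervals, called *territories*, that extend $4\Delta$ beyond their outer zones.

Suppose that zone $i$ holds one facility, at offset $a_i\in\{0,\dots,z\}$. Put $\varphi(a)=\sum_{j=0}^z|a-j|$. The $j$th user between zones $i$ and $i+1$ travels

$$\min\{\Delta+j-a_i,\ \Delta+a_{i+1}-j\}=\Delta+\frac{a_{i+1}-a_i}2-\Bigl|j-\frac{a_i+a_{i+1}}2\Bigr|.$$

The linear terms telescope and cancel against those of the two outer demands. The gadget therefore costs

$$c+\sum_{i<n}\Bigl[\varphi(a_i)+\varphi(a_{i+1})-2\varphi\Bigl(\frac{a_i+a_{i+1}}2\Bigr)\Bigr],\tag{9}$$

where $c=n\Lambda z+2(n-1)(z+1)\Delta+z(z+1)$. The function $\varphi$ is convex, with a break at every integer of $[0,z]$. So each bracket is a non-negative integer, and it vanishes exactly when $|a_i-a_{i+1}|\le1$.

Choose $\Lambda$ larger than the total of the other demands of a gadget, and so that $\Lambda\Delta\ge2(c+1)$. This is possible because $\Delta=4nz$. Call a gadget *tight* if its territory holds exactly $n$ facilities, one in each zone, with consecutive offsets differing by at most 1. We claim that every solution located at nodes satisfies

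$$\mathrm{TC}\ge mc+(\text{number of gadgets that are not tight}).\tag{10}$$

Suppose that $\nu$ zones have no facility at distance less than $\Delta/2$. Each of them costs at least $\Lambda\Delta$. Choose one such nearby facility for every other zone. This leaves $\nu$ facilities over. At most $2\nu$ territories contain a deserted zone or a leftover facility, and the deserted zones pay at least $c+1$ for each of them.

Every other gadget is served by its own $n$ facilities. If one is outside its zone, moving it a step towards the zone lowers the cost by at least 1. Now (9) proves the claim.

*The utilities.* In each gadget, label the node at offset $jn$ of zone $i$ with the $i$th element of the $j$th set of the group. Call $F_k$ *matched* if it is at a node labeled $k$. The offsets in a tight gadget differ by less than $n$, so its matched facilities all belong to one set of the group.

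Identify the plane with $\mathbb C$, and put $\zeta=(2|N|+\mathrm i)/(2|N|-\mathrm i)$. Place the $j$th node of the path at $\zeta^{2j}$. These are distinct rational points on the unit circle. All edges have the same rational length, which we take as the unit of transport distance.

Let $\gamma=1/(p|N|)$. For every node $v$ with label $k$, create a repelling point $-kv$ of weight $\gamma^k$. Let $\Phi_k$ have threshold $k+1$ and reward $\gamma^{-k}$. Normalizing the weights would only rescale EU.

Every point of the network is within distance $j+1$ of $-jv$, with equality only at $v$. So repelling points with label below $k$ contribute nothing to $q_k$. Those with label $k$ contribute 1 at nodes labeled $k$, and 0 elsewhere. Those with larger labels contribute at most $1/p$ in total. Thus EU exceeds the number of matched facilities by an amount between 0 and 1.

*The gap.* Put $B=mc$, $Q=p$ and $\varepsilon=\delta/(3c)$. In case (i), the partition gives a solution in which all gadgets are tight and all facilities are matched. This is (a).

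In case (ii), take a solution of cost at most $(1+\varepsilon)B$. By concavity of TC along edges, the facilities inside edges can be moved to nodes without raising the cost. No matched facility is moved. By (10), at most $\delta m/3$ gadgets are not tight, so at most $\delta p/3$ facilities lie outside tight gadgets. The matched facilities in tight gadgets are covered by $m$ sets. The original solution therefore has

$$\mathrm{EU}\le(\alpha+\delta/3)p+\delta p/3+1\le(\alpha+\delta)Q.$$

This is (b). □

## 6. The fractional case

**Corollary 6.1.** *Under the assumptions of Theorem 2.1, the maximum of $\mathrm{EU}/\mathrm{TC}$ can be approximated within $\alpha-\varepsilon$ in randomized polynomial time. Unless P = NP, it has no polynomial-time approximation scheme, even on paths.*

**Proof.** The first assertion follows from (4). For the second, take $\delta=1/10$ in the proof of Theorem 5.1. In case (a), the optimum is at least $Q/B$. Every solution of those instances has $\mathrm{TC}\ge B$ and $\mathrm{EU}\le Q+1$. In case (b), the optimum is thus at most

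$$\max\Bigl\{\alpha+\frac1{10},\ \frac{1+1/p}{1+\varepsilon}\Bigr\}\frac QB.$$

The factor in front of $Q/B$ is bounded away from 1 for large $p$. □

**Remark 6.1.** With arbitrary capacities, the fractional model has no constant-factor approximation unless P = NP, even on a path. This is the usual partition obstruction; compare [4].

Take $\Phi_k\equiv1$ and integer capacities with sum $2C$. Take two subpaths of length 1, each with $p+1$ users of total demand $C$, joined by an edge of length $2\Lambda$. If the capacities can be split equally, a cost of at most $2C$ is attainable. Otherwise, one side of the midpoint has capacity at most $C-1$, so the cost is at least $\Lambda$. Since $\Lambda$ is arbitrary, a constant-factor algorithm would solve the Partition problem.

## 7. Conclusions

For the uncapacitated model of [3] on planar networks, we have determined how much environmental utility can be guaranteed in polynomial time when the relative loss in transportation cost must be arbitrarily small. Unless NP = RP, the threshold is $1-1/e$. One list of solutions serves every monotone aggregating function, and the guarantee extends to monotone submodular utilities on a finite set of sites.

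The exponent of the running time grows very quickly as $\varepsilon$ decreases, so the algorithm is not intended for practical use. Two questions remain open. Corollary 6.1 does not identify the best constant for the ratio alone. Equal binding capacities are covered neither by Theorem 2.1 nor by Remark 6.1.
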